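# On the Treatment Mechanisms under which Instruments Amplify Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl (2010) proved that adjusting for an instrumental variable enlarges confounding bias in linear models. This note determines how far that conclusion extends when the outcome is nonparametric and the treatment is binary, ordinal or continuous. We show that:

1. when treatment increases with a scalar disturbance, adjustment shifts the estimate in the direction of the confounding, for every distribution of the instrument and every monotone outcome, if and only if the treatment mechanism has monotone likelihood ratios;

2. when treatment is a sum of log-concave components, the crude bias is a shrunken average of the conditional biases for every outcome, and Pearl's factor is exact if the components are normal;

3. when treatment is additive with smooth symmetric noise, every instrument amplifies the absolute bias of the average slope, under all monotone additive confounding, if and only if the noise is log-concave. For skewed noise we give a sharp bound, and under linear confounding we show that symmetry is not needed.

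## 1 INTRODUCTION

An instrumental variable (IV) predicts treatment and is associated with the outcome, so it is easily mistaken for a confounder. Bhattacharya and Vogt (2007) and Wooldridge (2016) found that adjusting for it does harm in linear models. Pearl (2010) gave the harm a simple form. If a standardized instrument $Z$ enters the equation of a standardized treatment $X$ with coefficient $c_3$, then the bias $B_z$ after conditioning and the crude bias $B_0$ satisfy

$$B_z=\frac{B_0}{1-c_3^2}.\tag{1}$$

He also exhibited a non-linear model in which the comparison goes the other way.

Later work has followed two lines. The first refines (1) for least-squares coefficients (Middleton et al., 2016; Steiner and Kim, 2016; Dalal et al., 2026). The second, which is closest to this note, is due to Ding, VanderWeele and Robins (2017). They allow a nonparametric outcome and prove amplification under monotonicity conditions, in particular when the instrument and the confounder act on the probability of treatment additively or multiplicatively. Their treatment is binary, and their conditions are sufficient but not necessary.

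This leaves two questions. First, which treatment mechanisms make instruments amplify bias, once the treatment has more than two values? Second, with more than two values the crude bias can have the opposite sign to the adjusted bias, even though every dependence in the model is monotone. Can it then be the larger of the two in magnitude?

We answer the first question with a necessary and sufficient condition (Section 2) and explain it (Section 3). We then turn to continuous additive treatments, the setting of Eq. (1). Section 4 extends the amplification factor to arbitrary outcomes. Section 5 answers the second question with sharp bounds that hold for every distribution of the instrument. Section 6 uses an entropy inequality to remove a symmetry condition when the confounding is linear.

## 2 ANALYSIS

We use the triangular model

$$X=h(Z,V),\qquad Y=Y_X,\qquad Z\perp\!\!\!\perp (V,\{Y_x\}),$$

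where $Z$ has any dimension, $V$ is a continuously distributed scalar, and $h$ is nondecreasing in $V$.[^1] In this section we rescale $V$ to be uniform on $(0,1)$. Any number of unobserved confounders may lie behind $V$ and the potential outcomes $Y_x$. They enter only through

$$\mu(x,v)=E(Y_x\mid V=v).$$

We call the outcome *monotone* if $\mu(x,v)$ is nondecreasing in $v$ for each $x$. The nonincreasing case follows by changing the sign of $Y$.

The treatment is either discrete, with positive probabilities $p(x|z)$ on a fixed set of consecutive integers, or continuous, with positive continuous densities $p(x|z)$ on a fixed open interval. Let $F(x|z)$ be the distribution function. Given $X=x$ and $Z=z$, the disturbance is uniform between $F(x-|z)$ and $F(x|z)$, a point mass in the continuous case. Denote this law by $R_{x,z}$, so that

$$E(Y|x,z)=\int\mu(x,v)\,R_{x,z}(dv).$$

The law of $Z$ given $X=x$ is $P(dz|x)=p(x|z)P(dz)/p(x)$. All integrals in this section are assumed finite.

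Fix two levels $x<x'$. Let the units at one of them, $x_s$, serve as the standard population, and call the other level $x_o$. The causal, crude and adjusted contrasts are

$$\begin{aligned}
A_1&=E(Y_{x'}-Y_x\mid X=x_s),\\
A_2&=E(Y|x')-E(Y|x),\\
A_3&=\int[E(Y|x',z)-E(Y|x,z)]\,P(dz|x_s).
\end{aligned}$$

For a binary treatment, the two choices of $x_s$ give the effects on the untreated and on the treated, and the population effect is a mixture of the two. The biases $B_0=A_2-A_1$ and $B_Z=A_3-A_1$ reduce to

$$\begin{aligned}
B_0&=E[\mu(x_o,V)|x']-E[\mu(x_o,V)|x],\\
B_Z&=\iint\mu(x_o,v)\,[R_{x',z}(dv)-R_{x,z}(dv)]\,P(dz|x_s).
\end{aligned}\tag{2}$$

Since $R_{x',z}$ lies to the right of $R_{x,z}$, a monotone outcome always has $B_Z\ge0$.

To compare the two biases, put $e(z)=E(Y|x_o,z)$ and, for a pair of strata $z,z'$,

$$\rho(t)=\frac{p(t|z)}{p(t|z')},\qquad D(t)=F(t|z)-F(t|z').$$

For either choice of $x_s$ we have $A_3-A_2=\int e(z)[P(dz|x)-P(dz|x')]$. Writing this as a double integral and symmetrizing gives[^2]

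$$B_Z-B_0=\iint[e(z)-e(z')]\,[\rho(x)-\rho(x')]\,\frac{p(x|z')p(x'|z')}{2p(x)p(x')}\,P(dz)P(dz').\tag{3}$$

**Theorem 1.** *For a given treatment mechanism, the following are equivalent.*

*(a) For every pair $z,z'$, the ratio $p(t|z)/p(t|z')$ is monotone in $t$, in a direction that may depend on the pair.*

*(b) $B_Z\ge B_0$ for every distribution of $Z$, every monotone outcome, all $x<x'$, and both standard populations.*

*If (a) fails, then $B_0>B_Z\ge0$ for some two-point distribution of $Z$, some contrast, and some monotone outcome on which treatment has no effect.*

*Proof.* Assume (a). The integrand of (3) is symmetric in $z,z'$, so we may take $\rho$ nonincreasing. The difference $p(t|z)-p(t|z')$ then changes sign at most once, from positive to negative, which gives $D\ge0$. Both endpoints of $R_{x_o,z}$ are therefore at least those of $R_{x_o,z'}$, and $e(z)\ge e(z')$. The integrand is nonnegative, proving (b).

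Conversely, assume $B_Z\ge B_0$ whenever $Z$ is equally likely to be $z$ or $z'$ and $Y_x=r(V)$, with $r$ bounded, continuous and nondecreasing. We will deduce that $\rho$ is monotone, which also proves the last assertion.

Call $x<x'$ a *rising pair* if $\rho(x)<\rho(x')$. For such a pair, (3) forces $e(z)\le e(z')$ for every $r$ and both choices of $x_o$. Stochastically ordered uniform laws have ordered endpoints, so

$$D(t)\le0\ \text{ and }\ D(t-)\le0\quad\text{at both members $t$ of any rising pair.}\tag{4}$$

Call a level $t$ *positive* if $D(t)>0$ or $D(t-)>0$. By (4), a positive level belongs to no rising pair. Thus $\rho\ge\rho(t)$ to its left and $\rho\le\rho(t)$ to its right.

If $D\equiv0$, then $\rho\equiv1$. Otherwise, after exchanging $z$ and $z'$ if necessary, $D(t_0)>0$ for some $t_0$. Suppose that a rising pair $x<x'$ exists. By the preceding paragraph, $t_0\notin[x,x']$.

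If $t_0<x$, then $D$ falls from $D(t_0)>0$ to $D(x-)\le0$, and there is a positive level $t\in(t_0,x)$ with $\rho(t)<1$. In the discrete case, take the first integer after $t_0$ at which $D\le0$. In the continuous case, apply the mean value theorem between $t_0$ and the next zero of $D$. It follows that $\rho<1$ at all levels from $t$ on, so

$$D(x-)=P(X\ge x|z')-P(X\ge x|z)>0,$$

contrary to (4).

If $t_0>x'$, then $D$ rises from $D(x')\le0$ to $D(t_0)>0$, and there is a positive level $t\in(x',t_0]$ with $\rho(t)>1$. Take the first integer after $x'$ at which $D>0$, or apply the mean value theorem between $t_0$ and the preceding zero of $D$. Then $\rho>1$ at all levels up to $t$, so $D(x')>0$, again contrary to (4).

Hence there is no rising pair, and $\rho$ is nonincreasing. ∎

Condition (a) involves only the distribution of $X$ given $Z$, so it can be examined without outcome data. It holds for Poisson, binomial and fixed-shape gamma treatments whose mean is any function of $Z$, and for ordered probit and logit treatments. It fails for a normal treatment whose variance depends on $Z$. For an additive treatment, it holds for all shifts exactly when the noise density is log-concave (Lehmann and Romano, 2005, Example 8.2.1), so it fails for Student's $t$ noise.

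By (2), $B_0\ge0$ whenever $V$ is stochastically increasing in $X$, and (b) then reads $|B_0|\le|B_Z|$. For a binary treatment both this property and (a) are automatic. This recovers the conclusion of Ding et al. (2017) for threshold mechanisms.[^3]

## 3 INTUITION

Two units with the same $Z$ and different treatments must owe the whole difference to $V$. In the pooled population, moving from $x$ to $x'$ also changes the mix of strata. Under monotone likelihood ratios, the mix always moves toward the strata that encourage treatment, in which a smaller $V$ suffices to reach a given level. This offsets some of the bias, and adjustment removes the offset.

With heavy-tailed noise, a very high treatment points to an extreme $V$ and says little about $Z$. The mix then drifts back toward the less encouraging strata, and pooling adds to the bias.

The offset can also overshoot. Let $V$ be standard normal, let $W$ be $0$ or $a$ with equal probabilities, and let $X=W+V$ and $Y=V$. Within each stratum of $W$, the slope of $Y$ on $X$ is $1$. The crude regression is $x-aP(W=a|x)$, whose slope at $x=a/2$ is $1-a^2/4$. To compare magnitudes we must therefore either restrict the distribution of the instrument (Section 4) or average over treatment levels (Sections 5 and 6).

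## 4 THE AMPLIFICATION FACTOR IN NON-LINEAR SYSTEMS

From here on,

$$X=W+V,$$

where $W$ is an arbitrary function of $Z$ and $V$ has density $f$ on its original scale. Call a density *regular* if it is positive and locally absolutely continuous on $\mathbb R$, with finite variance and finite Fisher information. We assume that $f$ is regular and write $s=-f'/f$ for its score. Log-concavity of $f$ means that $s$ can be taken nondecreasing. We also assume that $\mu$ is continuously differentiable, with $\partial_v\mu$ and $\partial_x\mu/(1+|v|)$ bounded for $x$ in compact sets.

As in Pearl (2010), we now compare slopes. Each regression slope is measured against the causal slope of the units it describes, the local average response of Altonji and Matzkin (2005). Since $E(Y|x,z)=\mu(x,x-w)$, the conditional and crude biases are

$$\begin{aligned}
b_z(x)&=\partial_xE(Y|x,z)-\partial_x\mu(x,v)\big|_{v=x-w}=\partial_v\mu(x,x-w),\\
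b_0(x)&=\partial_xE(Y|x)-E[\partial_x\mu(x,V)|x].
\end{aligned}$$

Let $g(x)=\int f(x-w)P(dw)$ be the density of $X$. Then

$$E(Y|x)=\frac1{g(x)}\int\mu(x,x-w)f(x-w)\,P(dw).$$

By Fubini's theorem, both integrals over $w$ are locally absolutely continuous in $x$ and can be differentiated under the integral sign almost everywhere. This yields the familiar score identity

$$s_X(x):=-g'(x)/g(x)=E[s(V)|x],\tag{5}$$

together with

$$b_0(x)=E[\partial_v\mu(x,V)|x]-\operatorname{Cov}(\mu(x,V),s(V)\mid x).\tag{6}$$

We will also use Hoeffding's identity: if $r$ has a bounded derivative and $S$ has finite variance, then

$$\operatorname{Cov}(r(V),S)=\int r'(v)\operatorname{Cov}(1_{\{V>v\}},S)\,dv.\tag{7}$$

**Theorem 2.** *Let $W$ have a regular density $k$, with score $s_W$. There is a function $\kappa$, not depending on the outcome, such that for almost every $x$*

$$b_0(x)=E[\kappa(x,V)\,b_Z(x)\mid x].\tag{8}$$

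*If $f$ and $k$ are log-concave, then $0\le\kappa\le1$, and hence $|b_0(x)|\le E(|b_Z(x)|\mid x)$ for every outcome, monotone or not. If the difference quotients of $s$ and $s_W$ lie in positive intervals $[\alpha_1,\alpha_2]$ and $[\beta_1,\beta_2]$, then*

$$\frac{\beta_1}{\beta_1+\alpha_2}\le\kappa\le\frac{\beta_2}{\beta_2+\alpha_1}.$$

*Proof.*[^4] Given $X=x$, the density of $V$ is $q(v)=f(v)k(x-v)/g(x)$, and $-q'/q=s(v)-s_W(x-v)$. Integrating from $v$ to infinity gives $q=C_1+C_2$, where

$$C_1(v)=\operatorname{Cov}(1_{\{V>v\}},s(V)\mid x),\qquad C_2(v)=\operatorname{Cov}(1_{\{V>v\}},-s_W(x-V)\mid x).$$

By (6) and (7), $b_0(x)=\int\partial_v\mu\,(q-C_1)\,dv$. This is (8) with $\kappa=C_2/(C_1+C_2)$.

Under log-concavity, $C_1$ and $C_2$ are covariances of nondecreasing functions of $V$, so both are nonnegative. Under the bounds on the scores, the same argument gives $\alpha_1N\le C_1\le\alpha_2N$ and $\beta_1N\le C_2\le\beta_2N$, where $N=\operatorname{Cov}(1_{\{V>v\}},V\mid x)>0$. ∎

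For normal $V$ and $W$ the bounds coincide, and $\kappa\equiv\operatorname{Var}V/\operatorname{Var}X$, which is $1-c_3^2$ in Pearl's notation. Thus

$$E[b_Z(x)|x]=\frac{b_0(x)}{1-c_3^2}\qquad\text{for every outcome function.}$$

This covers the non-linear example in Section 5 of Pearl (2010). The exceptions found there arise from measuring each slope against the causal slope of the whole population, which mixes confounding with heterogeneity of effects. The two targets agree when $\mu$ is additive in $x$ and $v$.

The formula also handles imperfect instruments. Suppose that $W$ affects the outcome directly, with mean response $\mu(x,v,w)$ having bounded continuous derivatives. Applying (8) to $\mu(x,v,x-v)$ gives

$$b_0(x)=E[\kappa\,\partial_v\mu+(1-\kappa)\,\partial_w\mu\mid x],$$

while $b_z=\partial_v\mu$ as before. Under log-concavity, adjustment therefore reduces bias if $\partial_w\mu\ge\partial_v\mu\ge0$ throughout, and amplifies it if $|\partial_w\mu|\le\partial_v\mu$. In the linear model, the first condition is the threshold in Pearl's Eq. (9).

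## 5 THE LIMITS OF SIGN REVERSAL

We now allow $W$ to have any distribution, discrete or multimodal included, and take

$$\mu(x,v)=\varphi(x)+r(v),$$

where $r$ is nondecreasing and nonconstant, with a bounded continuous derivative. Let $\bar B_0=E\,b_0(X)$ and $\bar B_Z=E\,b_Z(X)$ be the biases of the two average slopes. Integration by parts gives $\bar B_Z=E\,r'(V)=E[r(V)s(V)]>0$. Averaging (6) and using (5), we obtain

$$\bar B_0=\bar B_Z-E\operatorname{Cov}(r(V),s(V)\mid X)=E[r(V)s_X(X)].\tag{9}$$

Since $E\,s_X(X)=0$, identity (7) turns this into

$$\bar B_Z=\int r'f\,dv,\qquad \bar B_0=\int r'G\,dv,\qquad G(v)=E[s_X(X)1_{\{V>v\}}].\tag{10}$$

To measure the skewness of $f$, define $v^*$ by $P(V<v^*)=P(V>v)$ and put

$$\gamma(f)=\sup_v\frac{f(v^*)}{f(v)}.$$

This index is at least $1$, and it equals $1$ when $f$ is symmetric.

**Theorem 3.** *(a) If $f$ is log-concave, then for every distribution of $W$ and every $r$,*

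$$-\gamma(f)\le\bar B_0/\bar B_Z\le1.$$

*(b) The bounds are sharp. The upper bound is attained by a constant $W$. For each $\gamma\ge1$, there is a regular log-concave $f$ with $\gamma(f)=\gamma$ for which two-point instruments bring the ratio arbitrarily close to $-\gamma$. For normal $f$, they bring it arbitrarily close to $-1$.*

*(c) If $f$ is twice continuously differentiable and not log-concave, then $\bar B_0>\bar B_Z>0$ for some two-point instrument and some $r$.*

In particular, among smooth symmetric noise densities, $|\bar B_0|\le|\bar B_Z|$ holds for all instruments and all monotone $r$ exactly when the density is log-concave.

*Proof.* (a) We use a Hardy–Littlewood rearrangement. Fix $v$ and let $T=P(V>v|X)$. By (5), $G(v)=E[s(V)T]$. Moreover, $0\le T\le1$ and $ET=P(V>v)=P(V<v^*)$. Because $s$ is nondecreasing,

$$[s(V)-s(v)]\,[1_{\{V>v\}}-T]\ge0,\qquad[s(V)-s(v^*)]\,[T-1_{\{V<v^*\}}]\ge0.$$

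Take expectations, and use $E[s(V)1_{\{V>v\}}]=f(v)$ and $E[s(V)1_{\{V<v^*\}}]=-f(v^*)$. The result is

$$-f(v^*)\le G(v)\le f(v),$$

and (a) follows from (10).

(b) A constant $W$ gives $G=f$. For the lower bound, note that $G$ and $f$ are continuous. By concentrating $r'$ near a point $v$, we can bring the ratio arbitrarily close to $G(v)/f(v)$. Let $W=0$ with probability $\pi$ and $W=a$ otherwise. Put $v=\theta a$ and let $a\to\infty$.

First take $f(y)=ce^{-y}$ for $y\ge0$ and $f(y)=ce^{\gamma y}$ for $y<0$, with $c=\gamma/(1+\gamma)$. At the point with upper tail probability $u$, the density equals $\min(u,\gamma(1-u))$. Hence $\gamma(f)=\gamma$.

Choose $\gamma/(1+\gamma)<\theta<1$. For $0<x<a$, the odds of $W=a$ given $x$ are $e^{(1+\gamma)x-\gamma a}(1-\pi)/\pi$, and they tend to infinity uniformly on $[\theta a,a)$. By (5), $s_X\to-\gamma$ uniformly there, while $s_X=1$ on $(a,\infty)$. Since $P(V>y)=f(y)$ for $y\ge0$,

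$$G(v)=(1-\pi)f(v)+\pi\big[(-\gamma+o(1))(f(v)-f(a))+f(a)\big].$$

As $f(a)/f(v)\to0$, we get $G(v)/f(v)\to1-\pi-\pi\gamma$. Now let $\pi\to1$.

For standard normal $f$, choose $\theta>1/2$. Here $s_X(X)=V+W-a+aP(W=0|X)$, and $P(W=0|x)\to0$ uniformly on $x\ge\theta a$. Therefore

$$G(v)=f(v)-a(\pi+o(1))P(V>v).$$

Since $P(V>v)\sim f(v)/v$, we get $G(v)/f(v)\to1-\pi/\theta$. Let $\pi\to1$ and $\theta\to1/2$.

(c) Let $W$ be $0$ or $\delta$ with equal probabilities. Given $X=x$, the disturbance is $x$ or $x-\delta$, so (9) becomes

$$\bar B_Z-\bar B_0=\int\omega(x)\,[r(x)-r(x-\delta)]\,[s(x)-s(x-\delta)]\,dx,\qquad
\omega(x)=\frac{f(x)f(x-\delta)}{2[f(x)+f(x-\delta)]}.\tag{11}$$

If $f$ is not log-concave, we can choose $v_0$ and $\delta$ with $s'<0$ on $(v_0-2\delta,v_0+2\delta)$. Take $r'$ supported in $(v_0-\delta,v_0+\delta)$. Whenever $r(x)\ne r(x-\delta)$, both $x$ and $x-\delta$ lie in the larger interval. The integral is therefore strictly negative. ∎

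## 6 THE RESILIENCE OF AMPLIFICATION UNDER LINEAR CONFOUNDING

The examples in Theorem 3(b) place all the confounding far out in one tail. Pearl's derivation of (1) assumes instead that the confounder has a linear regression on $X$ and $Z$, which corresponds to a linear $r$. Under that assumption skewness does no harm, even when $\gamma(f)$ is infinite. Write $H=-E\log f(V)$ for the entropy of $V$.

**Theorem 4.** *Let $f$ be log-concave and $r(v)=cv$, with $c\ne0$. For every distribution of $W$,*

$$-1\le-\Big(H+\log2\!\int\! f^2\Big)\le\frac{\bar B_0}{\bar B_Z}\le1.$$

*In particular, $|\bar B_0|\le|\bar B_Z|$.*

*Proof.* By (9), the ratio is $E[Vs_X(X)]$, and the upper bound is part of Theorem 3(a). For the lower bound, translate $V$ so that $0$ is a mode. We express the ratio as a difference of expected log-densities, and then bound that difference.

Let $K$ be a random variable with density $-vf'(v)$, as in Khintchine's representation of unimodal laws. Integration by parts gives

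$$\begin{aligned}
P(K>v)&=P(V>v)+vf(v),&&v>0,\\
P(K<v)&=P(V<v)-vf(v),&&v<0.
\end{aligned}\tag{12}$$

Log-concavity gives $f(v+t)/f(v)\le f(t)/f(0)$ when $v$ and $t$ have the same sign. All four tail probabilities in (12) are therefore at most $(|v|+1/f(0))f(v)$.

Put $\ell=\log g$. By (5) and the Cauchy–Schwarz inequality,

$$\int(1+|v|)f(v)\,E|\ell'(W+v)|\,dv=E[(1+|V|)\,|s_X(X)|]<\infty.$$

This bound and the tail estimates justify the uses of Fubini's theorem below. In particular,

$$\Lambda(y)=E[\ell(W+y)-\ell(W)]=\int_0^yE\,\ell'(W+v)\,dv$$

is finite, and $\Lambda(V)$, $\Lambda(K)$ and $\ell(X)-\ell(W)$ are integrable. By (12),

$$E\Lambda(K)-E\Lambda(V)=\int vf(v)\Lambda'(v)\,dv=-E[Vs_X(X)].\tag{13}$$

Now fix $y$. Jensen's inequality gives

$$\Lambda(y)-E\Lambda(V)=H+E\log\frac{f(V)\,g(W+y)}{g(X)}\le H+\log E\,\frac{f(V)\,g(X-V+y)}{g(X)}.$$

Log-concavity implies $f(v)f(t-v)\le f(t/2)^2$. Hence, for all $x$ and $v$,

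$$f(v)\,g(x-v+y)=\int f(v)f(x+y-w-v)\,P(dw)\le\int f\Big(\frac{x+y-w}2\Big)^2P(dw)=:M(x).$$

The function $M$ does not depend on $v$, and

$$E[M(X)/g(X)]=\int M=2\int f^2.$$

Thus $\Lambda(y)-E\Lambda(V)\le H+\log2\int f^2$ for every $y$. Averaging over the law of $K$ and using (13) proves the middle inequality.

Finally, $\alpha\mapsto\log(\alpha\int f^\alpha)$ is concave on $(0,\infty)$ for every log-concave density on the line (Fradelizi, Madiman and Wang, 2016, Theorem 2.9). At $\alpha=1$ it has value $0$ and derivative $1-H$. Its value at $\alpha=2$ is therefore at most $1-H$, which is the first inequality. ∎

Log-concavity cannot simply be dropped, even in a fully linear model. Let $Y=c_0X+V$, let $V$ be an equal mixture of $N(0,\sigma^2)$ and $N(1,\sigma^2)$, and let $W$ be $0$ or $\delta=1-\sigma$ with equal probabilities. Then $\bar B_Z=1$ and $s(v)=(v-\lambda(v))/\sigma^2$, where $\lambda(v)$ is the posterior probability of the second component.

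As $\sigma\to0$, the difference $s(x)-s(x-\delta)$ equals $-1/\sigma+o(1)$ uniformly on $|x-1|\le1/4$, and its magnitude is at most $2/\sigma^2$ everywhere. The weight $\omega$ in (11) has mass bounded away from zero on $[\delta,1]$, and exponentially small mass outside $|x-1|\le1/4$. Hence $\bar B_0\to+\infty$. Least-squares coefficients still obey (1) in this model, but the average slopes of the regression functions do not.

## 7 CONCLUSIONS

In triangular models with monotone outcomes, the property that makes instruments push estimates in the direction of the confounding is the monotone likelihood ratio of the treatment mechanism. Every binary threshold mechanism has this property. For treatments with more values it is a real restriction, and when it fails, adjusting for an instrument can reduce bias.

For additive treatments the property becomes log-concavity of the noise, and it then controls magnitudes as well. If the instrument's contribution is also log-concave, amplification holds at almost every treatment level and for every outcome. For an arbitrary instrument and additive confounding, it holds for the average slope, provided that the noise is symmetric and the confounding monotone, or that the confounding is linear. We do not know the best lower constant in Theorem 4, nor exactly which skewed densities satisfy the two-sided inequality for all monotone confounding.

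In practice, the condition on the mechanism can be checked from treatment and covariate data alone. Whether a covariate is an instrument, and whether the confounding is monotone, remain matters of causal judgment.

[^1]: This is the first stage of Imbens and Newey (2009), with weak monotonicity so as to admit discrete treatments.

[^2]: Eq. (3) is Chebyshev's covariance identity and uses no structural assumption. For a binary treatment, the corresponding covariance is the basis of Theorems 1 and 4 of Ding et al. (2017). Cox and Wermuth (2003) use a related decomposition to study effect reversal under marginalization.

[^3]: For example, their additive model $P(X=1|z,u)=\beta(z)+\gamma(u)$ is a threshold mechanism with $V=\gamma(U)-\epsilon$ and $\epsilon$ uniform. Their Theorems 1 and 4 also cover binary mechanisms outside our model, by assuming a condition on the observed outcome regression.

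[^4]: The probabilistic content of this proof is known. The inequality $0\le\kappa\le1$ is the differential form of Efron's (1965) monotonicity theorem, and the decomposition $q=C_1+C_2$ appears in Saumard and Wellner (2018, Theorem 3.1). Our contribution in this section is its use as an amplification formula.
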